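# Learning Topology of a Linearized Distribution Grid That Switches at Every Snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution grid operates as one of many trees inside a loopy layout, and switching moves it from tree to tree. Existing guarantees for learning the tree from voltage statistics require it to stay fixed while data are collected. This paper removes that requirement. We assume linearized power flow on $N$ nodes with bounded degrees and parameters, and loads that move among a bounded number of Gaussian modes. The data are noiseless voltage phasors, or magnitudes alone if the lines share an $r/x$ ratio or the loads share a power factor. Three results are proved. First, even if an adversary selects a new tree for each of $m$ snapshots, the fraction of time that each line is closed can be estimated within $O(\sqrt{\log(Nm)/m})$, in polynomial time and without knowing impedances or load statistics. Second, when these parameters are known, one snapshot can be converted into independent noisy readings of all switches, with a reliability that does not depend on $N$. Third, an unlabeled mixture of trees, each of probability at least $w$, can be recovered exactly in polynomial time from $\mathrm{poly}(1/w)\log N$ independent snapshots, with layout and parameters unknown. All three results tolerate independent packet drops at any known constant rate below one.

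## I. Introduction

Distribution grids are built with loops and operated as trees. Few switches report their position, so the operating tree must be inferred from nodal measurements. Deka, Backhaus and Chertkov [1] showed that, for linearized flows and uncorrelated loads, it is the minimum spanning tree of the layout when lines are weighted by the variance of the voltage difference across them.

Their motivation is that a grid may be reconfigured several times an hour. Their theorem, however, concerns samples from a single tree. A larger grid needs more snapshots and also has shorter intervals without switching. Its voltage record is then an unlabeled mixture over exponentially many possible trees, in which no tree need appear twice.

This paper studies that record directly. In the model of Section II, we show that *every snapshot carries a fixed amount of information about every switch, and that this information can be extracted whatever the other switches are doing.*

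### A. Prior Work

For a fixed tree of depth $h$, the spanning tree method succeeds with $O(h^4N^2\log N)$ Gaussian samples [2]. Fixed grids with hidden nodes are treated in [2], [3], and [4] surveys the field. The signs of the inverse voltage covariance identify radial grids [5] and triangle-free grids [6]. We use that sign pattern in Lemma 1.

Individual switching events can be detected against a library of signatures [7], or by comparing statistics before and after the event [6]. The closest work to ours is [8], which fits a given number of grid states to unlabeled voltage and injection data by expectation maximization and validates the method numerically. We know of no earlier recovery guarantee for unrestricted switching.

General results on mixtures do not supply one. Mixtures of $k$ Gaussians are learnable in polynomial time for fixed $k$, but exponential dependence on $k$ is unavoidable in general [9]. The polynomial method of [10] for mixtures of graphical models concerns discrete variables. It needs rank conditions and a variable that is conditionally independent of all others.

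Several of our tools have earlier sources. Growth estimates for sums of polynomials times exponentials appear in [11], and clustering at a gap between scales is used in [9]. Our selection among hypotheses is in the spirit of minimum distance estimation [12]. We also use Dobrushin's induction for polymer models [13], truncated recursions as in [14], and the population recovery algorithm of De, Saks and Tang [15].

### B. Contribution of This Work

Under the model and assumptions of Section II, we prove the following.

1. **Arbitrary switching.** The closed fraction of every line is learnable with unknown parameters (Theorem 1). A line that keeps its state for $C\log N$ snapshots is identified even if adjacent lines change at every snapshot. At fixed accuracy, the load means may also vary arbitrarily within a bounded range (Theorem 2).
2. **Virtual switch sensors.** With known parameters, a snapshot exactly simulates independent noisy sensors on all lines (Theorem 3).
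3. **Recovery of all configurations.** From independent unlabeled snapshots, all configurations in use are recovered at a cost polynomial in the inverse of their smallest probability (Theorem 4). They may differ by a single exchange of lines.

The constants and polynomial exponents depend on the degree, the parameter bounds and the number of load modes. Some come from compactness arguments, and we make no claim of practical efficiency. Unlike [1], we need a Gaussian component in the loads, and we do not cover magnitudes alone with arbitrary lines and power factors. In that last case logarithmic sample complexity is impossible even without switching (Theorem 6).

Section II gives the model and Section III the properties of voltages that we need. Section IV treats arbitrary switching, and Section V recovers whole configurations. Section VI covers missing data, Section VII gives lower bounds, and Section VIII concludes.

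## II. Distribution Grid: Structure and Power Flows

**Radial Structure.** The layout is a simple graph with line set $\mathcal E$ on $N\ge2$ load nodes and a reference node $0$, which represents the substations. Load nodes have degree at most $\Delta$. Hops are counted along paths that avoid $0$.

A *configuration* $T\subseteq\mathcal E$ is a set of closed lines that connects all nodes and contains no triangle. This includes every spanning tree. Put $\sigma_e=1$ if line $e$ is closed and $\sigma_e=-1$ otherwise.

**Power Flow Model.** We write the linear coupled model of [1] as

$$
(H_Tu)_a:=\sum_{b:(ab)\in T}Y_{ab}(u_a-u_b)=s_a,\qquad u_0=0, \tag{1}
$$

where $u_a\in\mathbb R^d$ is the reading at node $a$. Let $\varepsilon,\theta,p,q$ denote magnitude deviations, phases, and active and reactive injections. Let $r,x$ denote resistances and reactances. Equation (1) covers three cases.

- *Magnitudes, common ratio $x/r=\alpha$:* here $d=1$, $u=\varepsilon$, $Y=1/r$ and $s=p+\alpha q$.
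- *Magnitudes, common power factor $q=\alpha p$:* here $d=1$, $u=\varepsilon$, $Y=1/(r+\alpha x)$ and $s=p$.
- *Phasors, arbitrary lines:* here $d=2$, $u_a=(\varepsilon_a,\theta_a)$, $s_a=(p_a,q_a)$, and

$$
Y=\begin{pmatrix}g&\beta\\ \beta&-g\end{pmatrix},\qquad (g,\beta)=\frac{(r,x)}{r^2+x^2}.
$$

**Assumption 1.** The numbers $Y_e$ (for $d=1$) or $g_e,\beta_e$ (for $d=2$) are fixed in time and lie in $[1/\kappa,\kappa]$. Each load node has $\ell$ fixed *modes*. A mode is a Gaussian law whose mean has norm at most $\kappa$ and whose covariance has eigenvalues in $[1/\kappa,\kappa]$.

A *state* $\omega$ consists of a configuration and one mode per node. In state $\omega$ the injections are independent with these laws, and $P_\omega$ denotes the law of $u$.

**Assumption 2.** Before snapshot $t$, a state $\omega_t$ is chosen in any manner, possibly depending on the past. Given the past and $\omega_t$, the snapshot $u(t)$ has law $P_{\omega_t}$.

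Modes may thus be correlated across nodes, across time and with the switches. The observer sees only the snapshots and knows $\Delta,\kappa,\ell$. The layout is known unless stated otherwise. Positive constants $c,C$ depend only on $\Delta,\kappa,\ell$ and may change between occurrences. Running times count real arithmetic operations, elementary functions and random draws.

We record one bound. Let $\bar u=(\varepsilon,-\theta)$ if $d=2$, and $\bar u=u$ if $d=1$. Then

$$
\bar u^\top H_Tu\ge\kappa^{-1}\sum_{(ab)\in T}|u_a-u_b|^2 .
$$

Suppose $u$ is supported on a node set $W$, and closed lines join every node of $W$ to a node outside $W$. Cauchy–Schwarz along these paths bounds the sum below by $|u|^2/|W|^2$. Hence

$$
\|(H_{WW})^{-1}\|\le\kappa|W|^2,\qquad\text{and so}\qquad \mathbb E_\omega|u|\le CN^3 . \tag{2}
$$

## III. Properties of Voltages in Switched Grids

Each line $e$ is assigned a block of nodes $W_e$ and a linear functional $\tau_e$ on block matrices:

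- If $e=(ab)$ joins two load nodes, let $W_e=\{a,b\}$ and $\tau_e(J)=-\operatorname{tr}J_{ab}$.
- If $e=(a0)$, let $W_e$ be the load nodes within two hops of $a$, and let $\tau_e(J)=\sum_{b\in W_e}\operatorname{tr}J_{ab}$.

Let $W_e'$ and $U_e$ be the load nodes within one and two hops of $W_e$, respectively. Write $u=(y,z)$, where $y$ collects the readings on $W_e$.

A *hypothesis* $\psi$ assigns values allowed by Assumption 1 to the lines incident with $W_e'$ and to the modes of its nodes. The true hypothesis is $\psi^*$. A *local state* $\lambda$ selects a mode for each of these nodes and closes some of these lines. The closed lines must contain no triangle and must join every node of $W_e$ to a node outside $W_e$.

Every state restricts to a local state. There are at most $C$ local states, and hypotheses form a compact convex set of dimension at most $C$. With $\mu_j,\Omega_j$ the selected means and covariances, define the density

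$$
\varphi_{\psi,\lambda}(y\mid z)\propto\exp\Big(-\tfrac12\sum_{j\in W_e'}\big|\Omega_j^{-1/2}\big((Hu)_j-\mu_j\big)\big|^2\Big). \tag{3}
$$

**Lemma 1.**

1. The density (3) is Gaussian and involves only readings in $U_e$. Its precision matrix $J$ has eigenvalues in $[1/C,C]$. If $\lambda$ is the restriction of $\omega$, then $\varphi_{\psi^*,\lambda}$ is the conditional density of $y$ given $z$ under $P_\omega$.
2. If $e$ is closed in $\lambda$, then $\tau_e(J)\ge\kappa^{-3}$. Otherwise $\tau_e(J)\le0$.
3. $\|\varphi_{\psi,\lambda}(\cdot\mid z)-\varphi_{\psi',\lambda}(\cdot\mid z)\|_1\le C|\psi-\psi'|(1+|z|)$.

*Proof.* Only the equations (1) at nodes of $W_e'$ contain $y$, which gives the conditional law. The precision has blocks $J_{ab}=\sum_jH_{ja}^\top\Omega_j^{-1}H_{jb}$. It is bounded, and $J\succeq\kappa^{-1}H_{WW}^\top H_{WW}$ with $W=W_e$. Statement 1 follows from (2).

For any two lines and any mode, $\operatorname{tr}(Y\Omega^{-1}Y')\ge\kappa^{-3}$. When $d=2$, this holds because the symmetric part of $Y'Y$ is $(gg'+\beta\beta')I$.

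If $(ab)$ is closed, its ends have no common closed neighbor, so

$$
J_{ab}=-H_{aa}\Omega_a^{-1}Y_{ab}-Y_{ab}\Omega_b^{-1}H_{bb}.
$$

Here $H_{aa}$ and $H_{bb}$ are nonempty sums of line matrices. If $(ab)$ is open, $J_{ab}$ is a possibly empty sum of terms $Y_{aj}\Omega_j^{-1}Y_{jb}$.

For $e=(a0)$, summing the rows of $H$ gives

$$
\sum_{b\in W_e}J_{ab}=\sum_{j:(j0)\text{ closed}}H_{ja}^\top\Omega_j^{-1}Y_{j0}.
$$

If $e$ is closed, only $j=a$ contributes, since there is no triangle. If $e$ is open, every contributing term has $H_{ja}=-Y_{ja}$. This proves Statement 2.

Finally, $J$ is $C$-Lipschitz in $\psi$, and the mean is $C(1+|z|)$-Lipschitz. Statement 3 follows from Pinsker's inequality. ∎

Given $z$, the block $y$ therefore follows one of a bounded number of Gaussians, and the closed and open ones have separated precisions. However, their means can be arbitrarily far apart, and Gaussians of the same kind can nearly coincide. The next lemma is uniform over both effects.

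Call a Gaussian on $\mathbb R^{d'}$ *regular* if its precision has eigenvalues in $[1/\kappa',\kappa']$. The *distance* between Gaussians with means $\xi,\xi'$ and precisions $J,J'$ is $|\xi-\xi'|+\|J-J'\|$. In Lemmas 2 and 3, constants depend only on $n,d',\kappa'$.

**Lemma 2.** Let $\varphi_1,\dots,\varphi_n$ be regular Gaussian densities with means $\xi_j$. Define the probability density $\nu(y)=n^{-1}2^{-d'}\sum_je^{-|y-\xi_j|_1}$.

1. Every $f$ in their linear span satisfies $|f|\le C\|f\|_1\,\nu$.
2. Split the list into two parts at mutual distance at least $\delta\in(0,1]$. If $f$ and $g$ lie in the spans of the respective parts, then $\|f\|_1\le C\delta^{-C}\|f+g\|_1$.

*Proof.* **Step 1: growth.** For $Q(t)=\alpha t^2+\beta t$, put $|Q|=|\alpha|+|\beta|$. A *sum of type $(n,q)$* is a function $f=\sum_{j\le n}P_je^{Q_j}$, where the $P_j$ are polynomials of degree at most $q$. Complex coefficients are allowed. Let $M_f(R)$ be the maximum of $|f|$ on the complex disc of radius $R$. We claim that if all $|Q_j|\le\zeta$ and $0<r\le1\le R$, then

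$$
M_f(R)\le CR^Ce^{A_n\zeta R^2}M_f(r),\qquad A_n=2^{n+1}-2, \tag{4}
$$

with $C$ depending only on $n,q,r$.

The case $n=0$ is trivial. Otherwise put $F=fe^{-Q_n}$ and $G=F^{(q+1)}$. Then $G$ has type $(n-1,2q+1)$, with exponents of size at most $2\zeta$. Cauchy's estimate gives $M_G(r/2)\le CM_F(r)$, and Taylor's formula gives

$$
M_F(R)\le CR^qM_F(r)+R^{q+1}M_G(R).
$$

Apply the induction hypothesis to $G$ with inner radius $r/2$. Passing between $F$ and $f$ costs a factor at most $e^{2\zeta R^2}$, which proves (4).

In $d'$ variables we use constant $P_j$ and exponents $Q=y^\top Ay+b^\top y$, with $A$ symmetric and $|Q|=\|A\|+|b|$. Restriction to complex lines through the origin gives (4) for complex balls.

Let $\|f\|_\circ$ be the $L^1$ norm on the real unit ball. For sums with bounded types and exponents,

$$
M_f(R)\le C_R\|f\|_\circ . \tag{5}
$$

By (4) it suffices to treat $R=1$. If this case failed, some sequence would have $M_f(1)=1$ and $\|f\|_\circ\to0$. By (4) and Montel's theorem, a subsequence would converge to a nonzero entire function vanishing on the real unit ball, which is impossible.

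**Step 2: separation on the unit ball.** Let $f$ and $g$ have bounded types, with bounded real exponents from sets $\mathcal A$ and $\mathcal B$, respectively. Suppose $|Q-\tilde Q|\ge\delta$ for all $\tilde Q\in\mathcal A$ and $Q\in\mathcal B$. We show that

$$
\|f\|_\circ\le C\delta^{-C}\|f+g\|_\circ . \tag{6}
$$

First consider one variable. If $\deg P\le q$ and $\delta\le|\alpha|+|\beta|\le C$, then in the coefficient norm

$$
\|P'+(\alpha t+\beta)P\|\ge c\delta^C\|P\|. \tag{7}
$$

Indeed, solving for the coefficients of $P$ from the top down bounds the left side below by $c|\alpha|^{q+1}\|P\|$. Likewise $\|P'+\beta P\|\ge c|\beta|^{q+1}\|P\|$. If $|\alpha|$ is below a small multiple of $\delta^{q+1}$, use the second bound and absorb $\alpha tP$. Otherwise use the first.

Put $\partial_Q=\frac{d}{dt}-Q'$, so that

$$
\partial_Q(Pe^{\tilde Q})=\big(P'+(\tilde Q-Q)'P\big)e^{\tilde Q}.
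$$

By (5) and Cauchy's estimate, these operators are bounded in $\|\cdot\|_\circ$ on the sums considered. A product of a bounded number of operators $\partial_{\tilde Q}$, with $\tilde Q\in\mathcal A$, annihilates $f$ by removing its terms one at a time. For $Q\in\mathcal B$, (7) shows that the same product sends $e^Q$ to a function of norm at least $c\delta^C$. Therefore

$$
|f(0)|\le C\delta^{-C}\|f-f(0)e^Q\|_\circ .
$$

Integrating $(e^{-Q}f)'=e^{-Q}\partial_Qf$ gives $\|f-f(0)e^Q\|_\circ\le C\|\partial_Qf\|_\circ$. Together these yield

$$
\|f\|_\circ\le C\delta^{-C}\|\partial_Qf\|_\circ .
$$

Since $\partial_Qf$ again has exponents in $\mathcal A$, this inequality can be iterated. Apply to $f+g$ a bounded product of operators $\partial_Q$, with $Q\in\mathcal B$, that annihilates $g$. This proves (6) in one variable.

In $d'$ variables, choose a real unit vector $v$ such that $|v^\top Av|\ge c\|A\|$ and $|v^\top b|\ge c|b|$ for each of the at most $n^2$ differences $Q-\tilde Q=y^\top Ay+b^\top y$. For small $c$, a uniformly random $v$ does so with positive probability.

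On a line $y_0+tv$ with $|y_0|\le1$, the nonconstant part of each difference has size at least

$$
\max\big(c\|A\|,\ c|b|-2\|A\|\big)\ge c'\delta .
$$

Apply the one-variable result and integrate over $y_0\perp v$ with $|y_0|\le1$. The resulting cylinder contains the unit ball and lies in the ball of radius $2$. Thus (5) gives (6).

**Step 3: means within distance $R$ of the origin.** Constants in this step may depend on $R$. Each $\varphi_j$ is a multiple of $e^{Q_j}$, where $Q_j=-\frac12y^\top J_jy+(J_j\xi_j)^\top y$. The quantity $|Q_i-Q_j|$ is comparable to the distance between the Gaussians.

Let $\zeta=1/(4\kappa'nA_n)$. Link exponents that differ by less than $\zeta$, and split $f=\sum_if_i$ along the connected groups. By (6), $\|f_i\|_\circ\le C\|f\|_\circ$. If $Q$ belongs to group $i$, the exponents of $f_ie^{-Q}$ have size at most $n\zeta$. Hence (4) and (5) give

$$
|f_i(y)|\le C(1+|y|)^C\exp\Big(Q(y)+\frac{(1+|y|)^2}{4\kappa'}\Big)\|f\|_\circ
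\le Ce^{-|y|_1}\|f\|_\circ .
$$

This proves Statement 1 in this case. It also gives $\|f\|_1\le C\|f\|_\circ$, so Statement 2 follows from (6).

**Step 4: arbitrary means.** Put $R_0=1$. By Step 3, we can choose $R_{i+1}\ge2R_i$ with the following property. Any combination of $n$ regular Gaussians with means within $R_i$ of a point has three quarters of its $L^1$ mass within $R_{i+1}/2$ of that point.

For some $i\le n^2$, no distance between two means lies in $(R_i,R_{i+1}]$. The means then form clusters of diameter at most $R_i$, more than $R_{i+1}$ apart. Split $f=\sum_jf_j$ by cluster. Integrating over the disjoint balls of radius $R_{i+1}/2$ centered at one mean of each cluster gives

$$
\|f\|_1\ge\big(\tfrac34-\tfrac14\big)\sum_j\|f_j\|_1 .
$$

The same holds for $f+g$. Both statements follow by applying Step 3 to each cluster and summing. ∎

**Lemma 3.** Give the Gaussians of Lemma 2 labels $\chi_j\in[-1,1]$ taking at most two values. Suppose that Gaussians with different labels are at distance at least $\delta\in(0,1]$. Let $\Gamma_{ij}=\int\varphi_i\varphi_j$, with pseudoinverse $\Gamma^+$, and define

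$$
K(y,y')=\sum_{i,j}\varphi_i(y)\Gamma^+_{ij}\chi_j\varphi_j(y'),\qquad h(y)=\int K(y,y')\,dy' .
$$

Then $|K(y,y')|\le C\delta^{-C}\nu(y')$ and $|h|\le C\delta^{-C}$. For every $j$,

$$
\int\varphi_j(y)K(y,y')\,dy=\chi_j\varphi_j(y'),\qquad \int h\varphi_j=\chi_j . \tag{8}
$$

*Proof.* By Lemma 2(2), the rule $\varphi_j\mapsto\chi_j\varphi_j$ defines a linear map $L$ on the span, with $L^1$ operator norm at most $C\delta^{-C}$.

By Lemma 2(1), every $f$ in the span satisfies $\|f\|_\infty\le C\|f\|_1$. It also has half its mass in a set of bounded volume, so $\|f\|_1\le C\|f\|_2$.

The function $k_y=\sum_{i,j}\varphi_i(y)\Gamma^+_{ij}\varphi_j$ is the reproducing kernel of the span in $L^2$. Thus $\|k_y\|_2^2=k_y(y)\le C\|k_y\|_2$, and hence $\|k_y\|_1\le C$. Since $K(y,\cdot)=Lk_y$, Lemma 2(1) gives the bounds. Applying $L$ to $\int\varphi_j(y)k_y\,dy=\varphi_j$ gives (8). ∎

The second identity in (8) gives an unbiased reading of one switch. The first shows that the reading can be taken while preserving the voltage distribution up to its label. Section V uses this to read all switches jointly.

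## IV. Structure Learning under Arbitrary Switching

We estimate $\bar\sigma_e=\frac1m\sum_t\sigma_e(\omega_t)$. Line $e$ is closed in a fraction $(1+\bar\sigma_e)/2$ of the snapshots.

For two hypotheses $\psi,\psi'$, list all densities $\varphi_{\psi,\lambda}(\cdot\mid z)$ and $\varphi_{\psi',\lambda}(\cdot\mid z)$, labeled by $\sigma_e(\lambda)$. By Lemma 1(2), Lemma 3 applies with constant $\delta$. It yields a function $h_{\psi\psi'}(u)$, bounded by $C$, that is unbiased if *either* hypothesis is true.

Let $\Psi_e$ be a net of hypotheses with spacing $1/(N^3m)$ and size at most $(Nm)^C$. Define

$$
\hat\sigma_e=\min_{\psi\in\Psi_e}\ \max_{\psi'\in\Psi_e}\ \frac1m\sum_{t=1}^mh_{\psi\psi'}(u(t)). \tag{9}
$$

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\eta$,

$$
\max_{e\in\mathcal E}|\hat\sigma_e-\bar\sigma_e|\le C\sqrt{\frac{\log(Nm/\eta)}{m}} .
$$

*Proof.* Let $\psi^\circ\in\Psi_e$ be nearest to $\psi^*$. Suppose that $\psi$ or $\psi'$ equals $\psi^\circ$. Conditioning on $z$ and using (8), Lemma 1(3) and (2) gives

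$$
\big|\mathbb E[h_{\psi\psi'}(u(t))\mid\text{past},\omega_t]-\sigma_e(\omega_t)\big|\le C/m .
$$

Let $\gamma$ be the claimed error. By Azuma's inequality and a union bound, with probability at least $1-\eta$, all averages in (9) that involve $\psi^\circ$ lie within $\gamma$ of $\bar\sigma_e$, for every line.

Choosing $\psi=\psi^\circ$ in the minimum gives $\hat\sigma_e\le\bar\sigma_e+\gamma$. Choosing $\psi'=\psi^\circ$ in each maximum gives $\hat\sigma_e\ge\bar\sigma_e-\gamma$. ∎

The proof does not require the parameters to be identifiable.

**Algorithm 1.** For each line, form $\Psi_e$, evaluate every $h_{\psi\psi'}$ on every snapshot, and return (9).

**Algorithm Complexity.** The entries of $\Gamma$ have closed forms, so each evaluation takes constant time. The total is $(Nm)^C$.

**Tracking.** At time $t$, run Algorithm 1 on the last $C\log(Nt/\eta)$ snapshots and report the sign of $\hat\sigma_e$. Apply Theorem 1 with failure probability $\eta/(2t^2)$. With probability at least $1-\eta$, at all times, every line that kept its state throughout the window is reported correctly.

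**Extension to an Unknown Layout.** For a pair of load nodes, $W_e$ and $\tau_e$ do not depend on the layout. Let a hypothesis also name the nodes of $W_e'$ and their incident lines, subject to the degree bound. This multiplies the size of the net by at most $N^C$, and the proof is unchanged. Theorem 1 therefore holds for all pairs of load nodes without knowledge of the layout. A pair with no line counts as always open.

At fixed accuracy, the load model can be widened to an arbitrary bounded process plus independent Gaussian fluctuations.

**Theorem 2.** Keep Assumptions 1 and 2, but let each state assign to every node an arbitrary mean of norm at most $\kappa$. For each fixed $\gamma>0$ there is a constant $C_\gamma$ such that, if $m\ge C_\gamma\log(N/\eta)$, all $\bar\sigma_e$ can be estimated within $\gamma$ in polynomial time with probability at least $1-\eta$.

*Proof.* Use hypotheses with zero means. By (3), the true conditional density is $\varphi_{\psi^*,\lambda}(y-v\mid z)$ for some $|v|\le R$, where $R$ is a constant.

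Consider lists of $n$ regular Gaussians labeled $\pm1$, in which different labels have precisions at least $c$ apart. We claim that there is a finite family $\mathcal H$ of compactly supported step functions with the following property. For every such list, some $h=\sum_jh_j(\cdot-\xi_j)$ with $h_j\in\mathcal H$ satisfies

$$
\Big|\int h(y)\varphi_j(y-v)\,dy-\chi_j\Big|\le\gamma/6\qquad\text{for all } j \text{ and } |v|\le R. \tag{10}
$$

First fix one list. Its shifts form a compact set of Gaussians on which the label is continuous. The maps $\varphi\mapsto\int h\varphi$, with $h$ a compactly supported rational step function, are dense in the continuous functions on this set.

Otherwise, by Hahn–Banach, some nonzero signed measure on the set has zero mixture density. Taking Laplace transforms gives

$$
\sum_JF_J(s)\,e^{s^\top J^{-1}s/2}=0 .
$$

The sum runs over the distinct precisions, and the $F_J$ are entire functions of exponential type, not all zero. On a generic real line $s=ts_0$, the quadratic coefficients are distinct and the nonzero $F_J$ remain nonzero. The one with the largest coefficient must then decay at a Gaussian rate in $t$. Its Fourier transform would be both entire and, by Paley–Wiener, compactly supported. This is a contradiction.

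Now enumerate the rational step functions, starting with zero. If the claim fails, then for each $i$ some list is not served by the first $i$ functions. Pass to a subsequence in which the labels are constant, the precisions converge, and each difference of means converges or tends to infinity. This divides the indices into classes.

Center each class at one of its means, and choose a step function with error $\gamma/12$ for its limiting list. Contributions between classes tend to zero. The sum of the translated functions therefore satisfies (10) for all late lists, a contradiction. This proves the claim.

Testing the finitely many candidates on a fixed net of shifts finds, in constant time, a function with error at most $\gamma/3$. Use it in place of $h_{\psi\psi'}$ in (9), with net spacing $c_\gamma/N^3$. In the proof of Theorem 1, discretization and sampling then each contribute at most $\gamma/3$. ∎

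## V. Learning the Operating Configurations

Closed fractions do not tell which lines are closed together. We return to Assumption 1 and recover this joint information.

Fix a hypothesis $\psi_e$ for each line. Let $K_e(y,y'\mid z)$ be the kernel of Lemma 3 for the densities $\varphi_{\psi_e,\lambda}(\cdot\mid z)$, labeled by $\sigma_e(\lambda)$. Then $|K_e|\le B\nu$ for a constant $B$. Define

$$
(\mathcal K_eF)(y,z)=\int K_e(y,y'\mid z)F(y',z)\,dy',
$$

$$
\operatorname{err}_e(\omega)=\sup_{|F|\le1}\big|\mathbb E_\omega[\mathcal K_eF-\sigma_eF]\big| .
$$

If $\psi_e$ is true, then (8) gives $\operatorname{err}_e(\omega)=0$ in every state.

**Theorem 3.** Under Assumption 1 there is a constant $\rho>0$ with the following property. Given the true parameters, there is a randomized map from one snapshot to a vector $o\in\{\pm1\}^{\mathcal E}$ such that, in every state, the $o_e$ are independent and

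$$
\Pr(o_e=\sigma_e)=\frac{1+\rho}{2}.
$$

If the map is built from arbitrary hypotheses $\psi_e$, its output on any set $\Lambda\subseteq\mathcal E$ is within total variation distance $\sum_{e\in\Lambda}\operatorname{err}_e(\omega)$ of this product law. The map can be sampled to total variation accuracy $\gamma$ in time $(N/\gamma)^C$.

*Proof.* **Construction.** For each line draw an independent seed, consisting of a uniform index $j$ in its list and a vector of independent standard Laplace variables. *Move $e$* replaces the current block $y$ by $y'$, equal to $\xi_j(z)$ plus that vector. Thus $y'$ has density $\nu(\cdot\mid z)$. The move has weight $K_e(y,y'\mid z)/\nu(y'\mid z)$, and it reads and changes only coordinates in $U_e$.

Order the lines. For $S=\{e_1<\dots<e_i\}$, let $X_S$ be the product of the weights when these moves are executed in order, starting from the snapshot $u$. Put $X_\emptyset=1$. Then

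$$
|X_S|\le B^{|S|},\qquad \mathbb E_{\rm seeds}X_S=(\mathcal K_{e_1}\cdots\mathcal K_{e_i}1)(u). \tag{11}
$$

Say that two lines *conflict* if their sets $U_e$ intersect. Each line conflicts with at most $D\le C$ lines, including itself. The number $X_S$ factors over the connected components of $S$ in the conflict graph. Define

$$
Z_\Lambda(o)=\sum_{S\subseteq\Lambda}\rho^{|S|}o_SX_S,\qquad o_S=\prod_{e\in S}o_e,
$$

where $\rho$ is small enough that

$$
\sum_{i\ge1}2Di\,\big(2^{D+1}D^2B\rho\big)^i\le\tfrac12 . \tag{12}
$$

**Positivity.** We show by induction on $|\Lambda|$ that $Z_\Lambda>0$ and $Z_\Lambda/Z_{\Lambda\setminus e}\in[\frac12,\frac32]$. Let $S^+$ be the set of lines conflicting with a line of $S$. Separating the component that contains $e$ gives

$$
\frac{Z_\Lambda}{Z_{\Lambda\setminus e}}
=1+\sum_{\substack{e\in S\subseteq\Lambda\\ S\text{ connected}}}\rho^{|S|}o_SX_S\,\frac{Z_{\Lambda\setminus S^+}}{Z_{\Lambda\setminus e}} . \tag{13}
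$$

There are at most $D^{2i}$ connected sets of size $i$ containing $e$. For each, the last ratio telescopes into at most $Di$ reciprocals of ratios covered by the induction, so it is at most $2^{Di}$. By (12), the sum has absolute value at most $1/2$.

It follows that $2^{-|\Lambda|}Z_\Lambda$ is a probability distribution for every snapshot and all seeds. These distributions are consistent under taking marginals. The map draws $o$ from the one with $\Lambda=\mathcal E$.

**Output law.** By (11), the law of $o_\Lambda$ given $u$ is the ordered product

$$
\Pi_\Lambda(o\mid\cdot)=\prod_{e\in\Lambda}\tfrac12(I+\rho o_e\mathcal K_e)\,1 .
$$

Let $e$ be the first line of $\Lambda$. Write $o=(o_e,o')$ and $F_{o'}=\Pi_{\Lambda\setminus e}(o'\mid\cdot)$. Then

$$
\mathbb E_\omega\Pi_\Lambda(o\mid u)=\frac{1+\rho o_e\sigma_e}{2}\,\mathbb E_\omega F_{o'}
+\frac{\rho o_e}{2}\,\mathbb E_\omega[\mathcal K_eF_{o'}-\sigma_eF_{o'}] .
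$$

The functions $F_{o'}$ are nonnegative and sum to $1$, so every signed sum of them is bounded by $1$. The absolute values of the last term therefore sum over $o$ to at most $\operatorname{err}_e(\omega)$. Induction on $|\Lambda|$ proves the stated bound, and the exact product law when all errors vanish.

**Sampling.** Draw the bits one at a time. Each conditional probability is half of a ratio (13). To approximate a ratio with budget $n$, keep the sets of size $i\le n$ and evaluate their inner ratios with budget $n-i$. Budget $0$ returns $1$. The approximations also lie in $[\frac12,\frac32]$.

The error is at most $2^{-n}$ by induction. Indeed, for a set of size $i$, whether kept or omitted, the error in the last ratio of (13) is at most $2Di\,2^{Di}2^{i-n}$, and (12) bounds the total. The computation takes $e^{O(n)}$ recursive calls, and $n=O(\log(N/\gamma))$ suffices. ∎

Suitable hypotheses can be learned from unlabeled data.

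**Lemma 4.** Suppose the states are independent and identically distributed, and let $\delta\le1/2$. From $\delta^{-C}\log(N/\eta)$ snapshots one can compute, in time polynomial in $N$, $1/\delta$ and $\log(1/\eta)$, hypotheses that with probability at least $1-\eta$ satisfy

$$
\mathbb E\operatorname{err}_e(\omega)\le C\delta\qquad\text{for all } e .
$$

The expectation is over a fresh state $\omega$.

*Proof.* We may assume that $\delta$ is below a small constant, since $\operatorname{err}_e\le B+1$.

For hypotheses $\psi,\psi'$ and a given $z$, form their joint list of densities. Link members at distance less than $\delta$. Give label $0$ to every connected group containing a density from $\psi$, and label $1$ to the others. Lemma 3 gives a function $h'_{\psi\psi'}$ bounded by $C\delta^{-C}$.

Use a net of spacing $\delta^{C_1}/N^3$, and let $\psi^\circ$ be its point nearest to $\psi^*$. For a large enough constant $C_1$, replacing the true conditional density by that of $\psi^\circ$ changes each expectation by at most $\delta$. By Hoeffding's inequality, with probability at least $1-\eta$ all empirical means are within $\delta$ of their expectations.

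Choose $\psi_e$ to minimize the maximum over $\psi'$ of the empirical mean of $h'_{\psi\psi'}$. For $\psi=\psi^\circ$ this maximum is at most $2\delta$. Hence the empirical mean of $h'_{\psi_e\psi^\circ}$ is at most $2\delta$.

Let $\lambda$ be the local state of a fresh snapshot. By (8), its density $\varphi_{\psi^\circ,\lambda}(\cdot\mid z)$ has label $1$ with probability at most $4\delta$. When the label is $0$, this density is within distance $C\delta$, and so within $C\delta$ in $L^1$, of a density from $\psi_e$. By Lemma 1(2), the two have the same value of $\sigma_e$.

The kernel $K_e$ multiplies the latter density by $\sigma_e$ exactly, and its $L^1$ operator norm is at most $B$. The label-$0$ case, the label-$1$ case and the discretization thus each contribute at most $C\delta$ to $\mathbb E\operatorname{err}_e(\omega)$. ∎

We use the following result [15, Theorem 1.1]. Fix $\rho>0$, and consider a distribution on $\{\pm1\}^n$ supported on at most $k$ strings. Suppose that each bit of each sample is flipped independently with probability $(1-\rho)/2$. Then an algorithm estimates the probability of every string within $\gamma$, with success probability at least $0.9$, using time and samples polynomial in $n,k,1/\gamma$. Strings not listed in its output have estimate $0$.

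**Theorem 4.** Under Assumptions 1 and 2, suppose the states are independent and identically distributed. Suppose also that every configuration that occurs has probability at least a known $w\le1/2$. Without knowing the layout, the parameters or the number of configurations, Algorithm 2 uses

$$
w^{-C}\log(N/\eta)
$$

snapshots and, with probability at least $1-\eta$, returns exactly these configurations, with their probabilities to within $w/4$.

**Algorithm 2.** Use separate snapshots for Step 1, for Step 2, and for Steps 3–5.

1. Run Algorithm 1 with unknown layout. Keep the pairs whose estimated closed fraction exceeds $w/2$, and add all pairs $(a0)$. Use this graph as the layout.
2. Select hypotheses by Lemma 4.
3. To find the *patterns* on a line set $\Lambda$, convert snapshots to bits by Theorem 3. Run the algorithm of [15] on disjoint batches, take the median estimate of each string, and keep the strings with median above $w/2$.
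4. Start with $\Lambda=\emptyset$. Scan the lines, adding $e$ to $\Lambda$ whenever this increases the number of patterns.
5. For every line $e$, read its state in each configuration from the patterns on $\Lambda\cup\{e\}$. Return the configurations with the estimated probabilities of their patterns on $\Lambda$.

*Proof.* By Theorem 1 and Hoeffding's inequality, Step 1 finds exactly the lines between load nodes that occur in some configuration, except with probability $\eta/3$. The resulting layout contains every configuration and has load degrees at most $\Delta+1$. Lines that are never closed can be assigned any admissible parameters.

Let $m_0=w^{-C}$ bound the time and samples used by [15] for $n,k\le1/w$ and accuracy $w/4$. In Step 2 take $\delta=cw/m_0$ and failure probability $\eta/3$. Sample the map of Theorem 3 to accuracy $1/(20m_0)$.

For $|\Lambda|\le1/w$, each converted snapshot is then within total variation distance $1/(10m_0)$ of an ideal noisy sample. A batch of $m_0$ snapshots thus gives correct estimates with probability at least $0.8$.

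There are at most $(CN)^{1/w}$ such sets $\Lambda$. With $Cw^{-1}\log(N/\eta)$ batches, the medians are correct for all of them simultaneously, except with probability $\eta/3$. The same batches can therefore serve every adaptive query. The patterns found are exactly the restrictions of the configurations.

Let $k\le1/w$ be the number of configurations. Step 4 adds at most $k-1$ lines, so every query has size at most $1/w$. Suppose two configurations agreed on the final $\Lambda$ but differed on a line $e$. Then $e$ would have increased the number of patterns when it was scanned, a contradiction. Hence $\Lambda$ distinguishes all configurations, and Step 5 recovers each of them. ∎

**Complexity.** Every step takes time polynomial in $N$, $1/w$ and $\log(1/\eta)$. For $k$ configurations of comparable probability, the algorithm uses $\mathrm{poly}(k)\log N$ snapshots and $\mathrm{poly}(N,k)$ time.

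## VI. Structure Learning with Missing Data

With a known layout, the estimators of Theorems 1 and 2 for line $e$ read only $U_e$. Every other node may be permanently unobserved. For a line between load nodes, only meters within two hops of its ends are needed.

We can also allow packet drops, one of the causes of missing data considered in [1].

**Assumption 3.** Each nodal reading is delivered with a known probability $\pi>0$, independently of the other deliveries, the current state and voltages, and the past.

**Theorem 5.** Theorems 1–4 remain valid under Assumption 3, with constants that also depend on $\pi$.

*Proof.* Suppose a statistic reads a node set $U$. Multiply it by $\pi^{-|U|}$ if all readings in $U$ arrive, and replace it by zero otherwise. This preserves its expectation given $u$. In Theorems 1 and 2 and Lemma 4 we have $|U|\le C$, so the bounds change by constant factors.

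In Theorem 3, apply the same rule to $X_S$ with $U=\bigcup_{e\in S}U_e$, and regard the deliveries as part of the seeds. Factorization over components is preserved. So is (11), with $B$ replaced by $B\pi^{-C}$. The remaining proofs are unchanged. ∎

## VII. Lower Bounds

The next result shows that the rate in Theorem 1 is optimal up to constants for $\log N\le m\le N^{O(1)}$. It also shows that the restriction on magnitude data in Section II cannot simply be dropped.

**Theorem 6.** The following hold for radial configurations with bounded degrees and parameters, even when all parameters are known.

1. For large $N$ and $m\ge\log N$, every estimator has $\max_e|\hat\sigma_e-\bar\sigma_e|\ge c\sqrt{(\log N)/m}$ with probability at least $1/2$ under some switching process.
2. Suppose only magnitudes are observed, two $r/x$ ratios occur, and the loads do not share a power factor. Distinguishing two fixed trees with probability $2/3$ can then require $cN$ snapshots.

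*Proof.* For Statement 1, take $\lfloor N/2\rfloor$ disjoint node pairs $a,b$ with $Y_{a0}=Y_{b0}=1$, $Y_{ab}=1/10$ and standard Gaussian injections. Attach any remaining node to $0$.

Let $P$ be the law of a pair in the chain $\{(a0),(ab)\}$, and $P'$ its law in the star $\{(a0),(b0)\}$. The precision of $P'$ is $I$, and that of $P$ is at most $1.44I$. Hence $\chi^2(P'\|P)$ is finite.

Choose one pair uniformly. Make it a star with probability $\gamma=c\sqrt{(\log N)/m}$, independently in each snapshot, and keep all other pairs as chains. For each choice, the Kullback–Leibler divergence from the all-chain process is at most $Cm\gamma^2$. For small $c$, Fano's inequality shows that the pair cannot be identified with probability above $1/4$.

With probability tending to one, its star fraction is at least $\gamma/2$. An estimate with error below $\gamma/2$ would then identify it. This proves Statement 1.

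For Statement 2, use two line types, with $(r,x)$ equal to $\zeta_1=(2,1)$ or $\zeta_2=(1,2)$. Let the injections $s_i=(p_i,q_i)$ be independent centered Gaussians with a common nonsingular covariance. Attach two paths of $n$ nodes to a node $j$, one path of each line type.

The tree $T$ also contains lines $(0a)$ and $(ab)$ of type $1$, and $(aj)$ of type $2$. The tree $T'$ is obtained by exchanging $a$ and $b$. Thus $N=2n+3$.

The voltage differences along the path of type $i$ reveal exactly the numbers $\zeta_i^\top s$ at its nodes. Since $\zeta_1$ and $\zeta_2$ are linearly independent, the total injection $F$ of the two paths has conditional covariance at least $cnI$.

These differences and $\delta=\varepsilon_b-\varepsilon_a$ have the same joint law under both trees. Under $T$,

$$
\delta=\zeta_1^\top s_b,\qquad
\varepsilon_a=\zeta_1^\top(F+s_j+s_a+s_b),\qquad
\varepsilon_j=\varepsilon_a+\zeta_2^\top(F+s_j).
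$$

Given the path differences and $\delta$, the remaining observation $(\varepsilon_a,\varepsilon_j)$ is Gaussian with covariance at least $cnI$. Under $T'$ it has the same conditional covariance, and its conditional mean differs by at most $C|\delta|$. The divergence per snapshot is therefore at most $C/n$. Pinsker's inequality completes the proof. ∎

## VIII. Conclusions

In a linearized grid with bounded degrees, bounded parameters and Gaussian load modes, the topology need not stay fixed in order to be learned. With phasors, or with magnitudes under a common line ratio or power factor, logarithmically many snapshots determine every switch's closed fraction to fixed accuracy under arbitrary switching. With known parameters, each snapshot simulates independent noisy sensors on all switches. With unknown parameters and independent snapshots, the configurations in use can be recovered exactly at a cost polynomial in the inverse of their smallest probability.

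Three questions remain open. The first is to obtain constants small enough for practice. The second is to allow meter noise and nonlinear power flow. The third is whether polynomially many magnitude snapshots suffice under arbitrary switching when neither line ratios nor power factors are uniform.
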